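# Towards Adapting to Every Opponent with Contrarian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline opponent modeling learns a map from opponents to responses. At deployment, the agent must still discover which opponent it faces, and existing guarantees for this step are tied to the training opponents. We show that the response map alone can suffice to adapt to *every* opponent in a family on which it is accurate. The game is an unknown partially observable game, and the agent has no rewards and no prior. Our approach, **Contrarian Sampling (CS)**, favors plausible opponents whose responses *disagree* with the agent's own past play. It converges to the informed expert whenever the expert's play uniquely optimizes some continuous objective, even an unknown one. For entropy-regularized best responses at temperature $\tau$, its regret over $T$ episodes is $\tilde O(\min\{\sqrt{dT},d/\tau\})$, where $d$ is the size of the opponent's policy table. Against $L$ successive opponents with hidden switching times, its regret is $\tilde O(\sqrt{dLT})$. Up to logarithms, the first rate, and the second for small $\tau$, are optimal even for agents that know the game. In contrast, posterior sampling can need $2^{\Omega(d)}$ episodes under every prior. Given *exact* best responses instead of regularized ones, so can every algorithm.

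## 1 Introduction

An agent that models its opponent must infer whom it faces and then respond well. **Offline Opponent Modeling (OOM)** aims to learn both skills from replays. Jing et al. (2024) introduced this problem together with Transformer Against Opponent (TAO), whose decoder imitates approximate best responses given a context of opponent trajectories. They identify the idealized model with **Posterior Sampling in Opponent Modeling (PSOM)** and prove that it asymptotically recognizes training opponents. Their experiments, however, emphasize opponents that are *unseen* and that *switch* without notice. No regret guarantee is given for these.

Even a perfect decoder leaves an obstacle. A wrong conjecture about the opponent may recommend play that never exposes the error (Borkar & Varaiya, 1979; Fudenberg & Levine, 1993). The standard remedy is optimism, which requires the *value* of each conjecture. An imitation model does not report values, and learning the game from scratch can take exponentially long.

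Our starting point is that a rational expert supplies a substitute for values. Suppose two conjectures each predict correctly what happens under both of their responses. Then both outcomes were available to the expert under either conjecture, so an expert with strict preferences would have chosen the same one. This is the weak axiom of revealed preference (Samuelson, 1938). It follows that **when two plausible conjectures recommend different play, one of the two responses must teach us something about the opponent**.

**Contrarian Sampling** turns this observation into three steps: 1) Keep the conjectures that fit the opponent's trajectories; 2) Sample one, play its response, and *raise* the weights of those that would have played differently; 3) Interleave context windows of different lengths if the opponent may switch.

We prove a guarantee for every response map, near-minimax rates for soft (entropy-regularized) best responses, and the following separations. The last column counts the episodes needed, in the worst case, to come within a small constant of the expert's performance.

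| Response map | Deployment rule | Episodes |
|---|---|---|
| Soft best responses | Select conjectures from opponent trajectories only, as PSOM does | $2^{\Omega(d)}$ |
| Exact best responses | Any algorithm, with rewards visible | $2^{\Omega(d)}$ |
| Soft best responses | CS, with no rewards | $\tilde O(d)$ |

Appendix A discusses **related work** and the ideas we borrow.

## 2 Problem Formulation

An episode of a finite Partially Observable Stochastic Game (POSG) lasts $H$ steps. At step $h$, the agent has a history $y_h$ of its own observations and actions, and draws $a_h\in\mathcal A$ from $\pi(\cdot|y_h)$. The opponent sees $o_h\in\mathcal O$ and draws $b_h\in\mathcal B$ from $\theta(\cdot|o_h)$. We assume $|\mathcal A|,|\mathcal B|\ge2$ and put $d=|\mathcal O||\mathcal B|$.

A *play* $x$ records the whole episode and has payoff $R(x)\in[0,1]$. Its law factors as

$$P^\pi_\theta(x)=e_\theta(x)\,\pi(x),\qquad \pi(x)=\prod_h\pi(a_h|y_h),$$

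where $e_\theta$ collects the probabilities of the game and the opponent.

We write $D^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ for the squared Hellinger distance. Recall that $\mathrm{TV}\le D$ and $D^2\le\min\{2\mathrm{TV},\mathrm{KL}\}$. The symbol $\lesssim$ hides absolute constants. For $T$ episodes, set

$$\ell=\log(2dHT),\qquad \Lambda=d\ell^2 .$$

### 2.1 Deployment from a Response Map

Let $\Theta$ be any known set of opponent policies, possibly all of them. An *expert* who knows $\theta\in\Theta$ plays $\pi^*_\theta$, producing the law $P^*_\theta=P^{\pi^*_\theta}_\theta$. Offline training returns a *decoder* $z\mapsto\pi_z$. It is *$\varepsilon$-accurate* if $D^2(P^{\pi_z}_z,P^*_z)\le\varepsilon$ for all $z\in\Theta$.

In episode $t$ the agent plays a policy $\pi_t$. Afterwards it sees the opponent's trajectory $(o_h,b_h)_{h\le H}$, as in TAO. It can evaluate the decoder, but it knows neither the game nor the rewards. Its **imitation error** against $\theta$ is

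$$\mathrm{Err}_T(\theta)=\frac1T\sum_{t=1}^T\mathbb E\,D^2(P^{\pi_t}_\theta,P^*_\theta).$$

For every payoff function, its average payoff is within $\sqrt{\mathrm{Err}_T(\theta)}$ of the expert's.

Our main example is the **soft best response** at temperature $0<\tau\le1/(H\log|\mathcal A|)$. It maximizes

$$U(\pi,\theta)=\mathbb E_{P^\pi_\theta}\Big[R+\tau\sum_h\mathrm{Ent}(\pi(\cdot|y_h))\Big],$$

and may be arbitrary at histories that cannot occur against $\theta$. Let $V_\theta=\max_\pi U(\pi,\theta)$ and $r(\pi,\theta)=V_\theta-U(\pi,\theta)$. Against a sequence $\theta_1,\dots,\theta_T\in\Theta$ fixed in advance, the **regret** is

$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,r(\pi_t,\theta_t).$$

Ordinary payoff regret against the exact best responses is at most $\mathrm{Reg}_T+\tau TH\log|\mathcal A|$.

### 2.2 Rationale behind the Formulation

**Why assume an accurate decoder?** Inference and execution fail separately on unseen tasks (Jeong et al., 2026). We ask whether a model that can execute also contains what is needed to infer. Corollary 3.4 addresses the offline data.

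**Main challenge.** The opponent has only $d$ parameters, but reaching its observations may require one of exponentially many action sequences. The agent has no model that says which.

## 3 Contrarian Sampling

### 3.1 Step 1: Filtering Conjectures

Partition $[0,1]^d$ into cubes of side $1/(dHT^3)$. Let $Z$ contain one element of $\Theta$ from each cube that meets $\Theta$, so that $\log|Z|\lesssim d\ell$.

For an interval $I$ of episodes, let $n_I(o)$ count the visits to $o$, and let $\hat\theta_I(\cdot|o)$ be the empirical action distribution there. A conjecture $z$ **fits** $I$ if, at every visited $o$,

$$n_I(o)\,D^2\big(\hat\theta_I(\cdot|o),z(\cdot|o)\big)\le\beta:=|\mathcal B|\log(HT+1)+\log(|\mathcal O|HT^4).$$

Suppose the current context window began at episode $s_0$. The **live set** $Z_t$ consists of the $z\in Z$ that fit every subinterval of $[s,t)$. Here $s\ge s_0$ is the smallest index that makes this set nonempty. Against a fixed opponent we use one window, with $s_0=1$.

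### 3.2 Step 2: Promoting Disagreement

All weights $w(z)$ start at 1. In episode $t$, CS draws $z_t\in Z_t$ with probability proportional to $w$ and plays $\pi_t=\pi_{z_t}$. It then evaluates each conjecture along its *own* trajectory and updates

$$c_t(z)=\min\Big\{1,\sum_h\delta\big(\pi_t(\cdot|y_h),\pi_z(\cdot|y_h)\big)\Big\},\qquad w(z)\leftarrow w(z)\,(1+c_t(z)).\tag{1}$$

The variant **CS-H** uses $\delta=D^2$, and the variant **CS-KL** uses $\delta(p,q)=\tau\,\mathrm{KL}(p\|q)$. Neither has a learning rate.

### 3.3 Step 3: Interleaving Context Windows

Suppose the opponent switches at most $L-1$ times, where $L\le T$ is known. Let $E=4^k$ be the largest power of 4 with $E\le T/L$. We run copies $j=0,\dots,k$ of CS.

Episode $t$ is played by the copy with the largest $j\le k$ such that $2^j$ divides $t$. Copy $j$ starts a new window and resets its weights every $W_j=E/2^j$ episodes, beginning at episode 1. It updates weights only on its own episodes, but filters conjectures using all episodes in its window. Thus each window length is used with frequency roughly proportional to that length.

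### 3.4 Theoretical Analysis

The ability of two conjectures' own responses to tell them apart is measured by

$$g(z,z')=D^2\big(P^{\pi^*_z}_z,P^{\pi^*_z}_{z'}\big)+D^2\big(P^{\pi^*_{z'}}_z,P^{\pi^*_{z'}}_{z'}\big).$$

A **modulus** of the expert is a concave nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(u)\ge u$ and

$$D^2(P^*_z,P^*_{z'})\le\omega(g(z,z'))\quad\text{for all }z,z'\in\Theta .$$

**Theorem 3.1** (Adaptation to every opponent). *For every game, every expert with modulus $\omega$, every $\varepsilon$-accurate decoder and every $\theta\in\Theta$, CS-H satisfies*

$$\mathrm{Err}_T(\theta)\lesssim\omega(\varepsilon+\Lambda/T).$$

The algorithm knows neither $\omega$ nor $\varepsilon$. The next result shows that optimizing experts have small moduli.

**Proposition 3.2** (Revealed preference).

*(a) Let $\Theta$ be closed and let $F$ be any continuous function of the law of play. Suppose that, for each $\theta\in\Theta$, $P^*_\theta$ is the unique maximizer of $F$ among the laws $P^\pi_\theta$. Then some modulus satisfies $\omega(u)\to0$ as $u\to0$.*

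*(b) Suppose some objective $F(\pi,z)$ satisfies, for all $\pi,z,z'$,*

$$|F(\pi,z)-F(\pi,z')|\le D(P^\pi_z,P^\pi_{z'}),\qquad F(\pi^*_z,z)-F(\pi,z)\ge\kappa D^2(P^\pi_z,P^*_z)-\eta .$$

*Then a constant multiple of $u+(\sqrt u+\eta)/\kappa$ is a modulus.*

*(c) For soft best responses, a constant multiple of $\ell^2u/\tau^2+1/T$ is a modulus.*

With an exact decoder, CS-H therefore converges to any expert in (a) without being told what that expert wants. For soft best responses, CS-KL gives a payoff bound that does not deteriorate as $\tau\to0$.

**Theorem 3.3** (Regret without rewards). *Let the decoder be the soft best response map of an arbitrary game.*

*(a) Against every fixed opponent, CS-KL has $\mathrm{Reg}_T\lesssim\min\{\ell\sqrt{dT},\ \ell^4d/\tau\}$.*

*(b) Against every sequence with at most $L-1$ switches, CS-KL with interleaved windows has $\mathrm{Reg}_T\lesssim\ell^2\sqrt{dLT}$.*

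*(c) If the decoder only satisfies $\tau|\log\pi_z(a|y)-\log\pi^*_z(a|y)|\le\zeta/H$ for all $z,y,a$, both square-root bounds hold with an additional $O(\zeta T)$.*

These bounds do not involve the number of states or of the agent's information sets, and $H$ enters only through $\ell$. For sufficiently small $\tau$, the square-root bounds also hold against exact best responses.

**Corollary 3.4** (Offline data). *Suppose the expert's map belongs to a known finite class $\mathcal F$. There is an adaptive choice of $N$ training opponents such that one reward-free replay against each yields a decoder with the following property. For every $\theta\in\Theta$, CS-H has expected imitation error $\lesssim\omega(\log|\mathcal F|/N+\Lambda/T)$.*

Complete proofs are in Appendix B.

## 4 Lower Bounds

We examine the role of each ingredient through four questions.

**Question 1.** *Could a better prior rescue posterior sampling?*

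**Theorem 4.1.** *For every $n$ and every admissible $\tau$, there are $2^n$ games with $O(n)$ states, $|\mathcal A|=2$, $H=2n+1$ and $d=2n+2$ that share one soft best response map. Consider any rule that selects $z_t$ using only past opponent trajectories and plays $\pi^*_{z_t}$. If $T\le2^{n/2}/10$, then for some game and fixed opponent its expected average payoff is at most $3/4$, while the expert earns at least $1-2^{-n}$.*

This covers PSOM with any prior and any window. A rule that selects conjectures must therefore look at the agent's side of past episodes.

**Question 2.** *Would exact best responses be better teachers?*

**Theorem 4.2.** *There are $2^n$ games of the same size that share one exact best response map, with the following property. Let $T\le2^n/4$, and consider any agent, even one that sees its rewards. For some game and fixed opponent, its expected average payoff is at most $3/4$, while the expert earns $1$.*

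Adding uniform action noise or responses to wrong opponents to the map cannot help, because the agent can simulate both. Soft responses differ because their log-probabilities record how much each choice matters.

**Question 3.** *Would knowing the game improve the rates?*

**Theorem 4.3.** *For all $\mathcal O,\mathcal B$, there is a game with $H=|\mathcal A|=2$ such that the following holds when $T\ge Ld$. Every agent, even one that knows the game and sees complete plays, has*

$$\mathrm{Reg}_T\gtrsim\min\{\sqrt{dLT},\ Ld/\tau\}$$

*against some sequence with at most $L-1$ switches.*

Up to logarithms, Theorem 3.3(a) is thus optimal at every temperature, and Theorem 3.3(b) is optimal for $\tau\le\sqrt{dL/T}$.

**Question 4.** *Is the modulus needed?*

**Theorem 4.4.** *Suppose $g=g(z,z')\le1/(4T)$. Every agent that plays $\pi^*_z$ or $\pi^*_{z'}$ in each episode has*

$$\max\{\mathrm{Err}_T(z),\mathrm{Err}_T(z')\}\ge\tfrac14\big(D(P^*_z,P^*_{z'})-\sqrt g\big)_+^2 .$$

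Hence a pair with small $g$ and different expert play already defeats conjecture selection on a two-opponent family. Theorem 3.1 shows that such pairs are the only obstruction.

## 5 Concluding Remarks

A model trained only to respond to known opponents can contain everything needed to explore against unknown ones. Posterior sampling does not extract this information, and exact best responses need not contain it. For soft best responses, promoting disagreement with one's own past play attains, up to logarithms, the minimax regret of an agent that knows the game. Appendix C states the **limitations**.

## A Related Work

**Opponent modeling.** The setting and the hindsight feedback come from Jing et al. (2024). Nguyen et al. (2026) prove vanishing regret for responses to a fitted model of a fixed opponent. They allow weaker feedback than we do, but assume a known game and persistent exploration of every action sequence. Fiegel et al. (2023) handle unknown games and arbitrary opponents, using rewards and paying polynomially in the number of the agent's information sets.

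**In-context RL.** Supervised pretraining implements posterior sampling under idealized assumptions (Lee et al., 2023). Finite-sample bounds involve a distribution ratio (Lin et al., 2024) or the cost of estimating the prior (Rimon et al., 2022). Goo & Hong (2026) prove minimax Bayesian regret for posterior sampling under arbitrary priors. These guarantees are stated relative to a task distribution, whereas ours hold for each opponent.

**Exploration.** The closest algorithms bias estimation towards high-value models (Kumar & Becker, 1982; Zhang, 2022; Agarwal & Zhang, 2022). Xie et al. (2024) express such a bonus through policy log-probabilities, using preference feedback. Zhao et al. (2025) obtain logarithmic regret under KL regularization, using rewards. To our knowledge, no earlier result obtains worst-case regret in an unknown game from a response map and opponent trajectories alone.

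**Borrowed ideas.** Joshi et al. (2025) multiplicatively promote hypotheses under which the learner errs. Measuring disagreement between two samples goes back to Seung et al. (1992). Ortega et al. (2021) explain why treating one's own actions as positive evidence causes delusion, and update (1) uses the opposite sign. Our width sums follow Russo & Van Roy (2014), and our multiple time scales follow Wei & Luo (2021). The first inequality of Lemma B.1 is a truncated form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024b). Corollary 3.4 uses the standard mixture argument for log-loss, in the spirit of Foster et al. (2024a).

## B Detailed Theoretical Analysis

### B.1 Common Lemmas

**Reduction to $Z$.** Replace each true opponent $\theta$ by its representative $z\in Z$. By coupling, this changes the law of an episode by at most $T^{-3}/2$ in total variation, and the law of the whole interaction by at most $T^{-2}$. Each $r(\pi,\theta)$ changes by $O(T^{-3})$, and $D^2(P^*_\theta,P^*_z)\le\omega(2T^{-3})$. The claimed bounds absorb these changes, so the upper-bound proofs assume that all true opponents lie in $Z$.

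Since $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise, every $f$ with values in $[0,1]$ satisfies

$$\mathbb E_Pf\le2\,\mathbb E_Qf+2D^2(P,Q).\tag{2}$$

**Lemma B.1.** *Let $P,Q$ be laws of a sequence of $n$ symbols, generated by conditional distributions $p_i,q_i$. Put $\delta_i=D^2(p_i,q_i)$, a function of the first $i-1$ symbols, and $X=\min\{1,\sum_i\delta_i\}$. Then*

$$\tfrac1{21}D^2(P,Q)\le\mathbb E_PX\le6D^2(P,Q).$$

*Proof.* Let $\xi_i=\sqrt{q_i/p_i}$ at the realized symbol, and let $Y_i=\xi_1\cdots\xi_i$. Under $P$, given the past, $\xi_i$ has mean $1-\delta_i/2$ and $(\xi_i-1)^2$ has mean at most $\delta_i$. Hence

$$D^2(P,Q)=2(1-\mathbb EY_n)=\sum_i\mathbb E[Y_{i-1}\delta_i].$$

Let $\mathcal E$ be the set of sequences having a prefix with $Q<P/4$. Splitting by the first such prefix gives $Q(\mathcal E)\le P(\mathcal E)/4$. Data processing then gives $P(\mathcal E)\le4D^2(P,Q)$. Outside $\mathcal E$, all $Y_i\ge1/2$, so $X\le2\sum_iY_{i-1}\delta_i$. This proves the second inequality.

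For the first, let $\phi(y)=y$ on $[0,1]$ and $\phi(y)=2-1/y$ for $y\ge1$. Then $0\le\phi(y)\le\min\{y,2\}$ and $0\le y\phi'(y)\le1$. Moreover,

$$\phi(y\xi)\ge\phi(y)+y\phi'(y)(\xi-1)-8(\xi-1)^2.$$

For $\xi\ge1/2$ this holds because the second derivative in $\xi$ is at least $-8$. For $\xi<1/2$ the right side is nonpositive. Thus $\phi(Y_i)$ decreases by at most $8.5\,\delta_i$ in conditional mean.

Let $\sigma$ be the first index with $\delta_1+\dots+\delta_\sigma>1$, or $n+1$ if there is none. The event $\{i<\sigma\}$ is determined before symbol $i$, so

$$\mathbb EY_n\ge\mathbb E\phi(Y_{\sigma-1})-2P(\sigma\le n)\ge1-8.5\,\mathbb EX-2\,\mathbb EX.\qquad\square$$

A *stretch* is an interval of episodes with a constant opponent. Let $\mathcal G_t$ be the event that every stretch inside $[1,t)$ is fitted by its own opponent. For a stretch that starts at $a$ and has opponent $\theta$, define

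$$v^a_t(\pi)=21\,\mathbb E_{P^\pi_\theta}\min\Big\{1,\sum_h\frac{4\beta}{\max\{1,n_{[a,t)}(o_h)\}}\Big\},$$

where the expectation is over a new play with the counts held fixed.

**Lemma B.2.** *For any agent, $\Pr(\mathcal G_{T+1})\ge1-T^{-2}$. For every stretch as above:*

*(i) If $t$ is in the stretch, $\mathcal G_t$ holds and $z$ fits $[a,t)$, then $D^2(P^\pi_\theta,P^\pi_z)\le v^a_t(\pi)$ for all $\pi$.*

*(ii) The sum of $\mathbb E\,v^a_t(\pi_t)$ over the stretch is $\lesssim\Lambda$.*

*Proof.* Fix a starting episode and an observation. The actions taken there until the next switch form an initial segment of an i.i.d. sequence. The empirical law $\hat p$ of $n$ i.i.d. draws from $p$ on $\mathcal B$ satisfies

$$\Pr\big(n\,\mathrm{KL}(\hat p\|p)>\beta\big)\le(n+1)^{|\mathcal B|}e^{-\beta}$$

(Cover & Thomas, 2006, Theorem 11.2.1). A union bound over starting episodes, observations and $n\le HT$ proves the first claim.

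Under the conditions of (i), the triangle inequality gives $D^2(\theta(\cdot|o),z(\cdot|o))\le4\beta/\max\{1,n_{[a,t)}(o)\}$. Now apply Lemma B.1.

For (ii), suppose $o$ has $n$ earlier visits in the stretch and $m$ visits in the current episode. Then

$$\min\Big\{1,\frac m{\max\{1,n\}}\Big\}\le3\log\frac{n+m+1}{n+1}.$$

Summing over episodes and observations bounds the total by $252\,\beta|\mathcal O|\log(HT+1)\lesssim\Lambda$. $\square$

Write the mean of the score in (1) as

$$S_\theta(\pi,\pi')=\mathbb E_{P^\pi_\theta}\min\Big\{1,\sum_h\delta\big(\pi(\cdot|y_h),\pi'(\cdot|y_h)\big)\Big\}.$$

Let $z'_t$ be an independent copy of $z_t$ given the past.

**Lemma B.3.** *Suppose a copy of CS starts a window at episode $a$, when the opponent is $\theta$. Let $J$ be its episodes in that window before the next switch. Then*

$$\sum_{t\in J}\mathbb E\,S_\theta(\pi_t,\pi_\theta)\lesssim d\ell+\sum_{t\in J}\mathbb E\big[\mathbf 1_{\mathcal G_t}S_\theta(\pi_{z_t},\pi_{z'_t})\big].$$

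*Moreover, $u_t=v^a_t(\pi_{z_t})+v^a_t(\pi_{z'_t})$ satisfies $\sum_{t\in J}\mathbb Eu_t\lesssim\Lambda$.*

*Proof.* On $\mathcal G_{T+1}$, the live sets during $J$ use all data since $a$, decrease with $t$, and contain $\theta$. Let $\bar c_t$ be the average of $c_t$ under the sampling distribution of episode $t$.

The total live weight starts at most $|Z|$ and grows by a factor of at most $1+\bar c_t$ per update. It ends at least $w(\theta)\ge2^{\sum_tc_t(\theta)}$. Therefore

$$(\log2)\sum_{t\in J}c_t(\theta)\le\log|Z|+\sum_{t\in J}\bar c_t .$$

Take expectations, using $\mathcal G_{T+1}\subseteq\mathcal G_t$. The failure event contributes at most $1/T$. The last claim follows from Lemma B.2(ii), because $z_t$ and $z'_t$ have the same conditional law. $\square$

Lemma B.3 bounds disagreement with the *true* response by disagreement between two *sampled* responses. Revealed preference will bound the latter.

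### B.2 Proof of Theorem 3.1

Define $\hat g$ like $g$, with the decoder in place of the expert. Put $X=\min\{1,\sum_hD^2(z(\cdot|o_h),z'(\cdot|o_h))\}$. Lemma B.1 and (2) give

$$D^2\big(P^{\pi^*_z}_z,P^{\pi^*_z}_{z'}\big)\le21\,\mathbb E_{P^*_z}X\le42\,\mathbb E_{P^{\pi_z}_z}X+42\varepsilon\le252\,D^2\big(P^{\pi_z}_z,P^{\pi_z}_{z'}\big)+42\varepsilon .$$

By symmetry, $g\lesssim\hat g+\varepsilon$. Concavity gives $\omega(cu)\le c\,\omega(u)$ for $c\ge1$, so the triangle inequality yields

$$D^2\big(P^{\pi_z}_z,P^{\pi_{z'}}_{z'}\big)\lesssim\omega(\varepsilon+\hat g(z,z')).\tag{3}$$

Now take $z=z_t$ and $z'=z'_t$. On $\mathcal G_t$, Lemma B.2(i) gives $\hat g(z,z')\le4u_t$. Lemmas B.1 and B.2(i), together with (3), then give

$$S_\theta(\pi_z,\pi_{z'})\le6D^2\big(P^{\pi_z}_\theta,P^{\pi_{z'}}_\theta\big)\le18\Big[u_t+D^2\big(P^{\pi_z}_z,P^{\pi_{z'}}_{z'}\big)\Big]\lesssim\omega(\varepsilon+u_t).$$

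By Lemma B.3 and Jensen's inequality,

$$\frac1T\sum_t\mathbb E\,S_\theta(\pi_t,\pi_\theta)\lesssim\omega(\varepsilon+\Lambda/T).$$

Finally, Lemma B.1 gives $D^2(P^{\pi_t}_\theta,P^*_\theta)\le42\,S_\theta(\pi_t,\pi_\theta)+2\varepsilon$. $\square$

### B.3 Proof of Proposition 3.2

**(a)** Let $m(u)$ be the supremum of $D^2(P^*_z,P^*_{z'})$ over pairs with $g(z,z')\le u$. Suppose $m(u)\not\to0$ as $u\to0$. Compactness and continuity then give $z,z'\in\Theta$ and respective maximizers $\pi,\pi'$ with

$$P^\pi_z=P^\pi_{z'},\qquad P^{\pi'}_z=P^{\pi'}_{z'},\qquad P^\pi_z\ne P^{\pi'}_{z'}.$$

However,

$$F(P^\pi_z)\ge F(P^{\pi'}_z)=F(P^{\pi'}_{z'})\ge F(P^\pi_{z'})=F(P^\pi_z),$$

which contradicts uniqueness. Hence $\omega(v)=v+\inf_{u>0}\{m(u)+2v/u\}$ is the required modulus.

**(b)** Add the growth inequality at $z$, tested on $\pi^*_{z'}$, to the one at $z'$, tested on $\pi^*_z$. The Lipschitz condition gives

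$$\kappa D^2\big(P^{\pi^*_{z'}}_z,P^*_z\big)\le\sqrt{2g(z,z')}+2\eta.$$

Conclude by the triangle inequality, using $D^2(P^{\pi^*_{z'}}_z,P^*_{z'})\le g(z,z')$.

**(c)** Against a fixed $\theta$, the agent's histories form a Markov decision process. Its soft Bellman equations give $\tau\log\pi^*_\theta(a|y)=Q(y,a)-V(y)$, where $Q,V$ are the optimal regularized values (Ziebart, 2010). Telescoping gives, for every $\pi$,

$$r(\pi,\theta)=\tau\,\mathbb E_{P^\pi_\theta}\sum_h\mathrm{KL}\big(\pi(\cdot|y_h)\,\|\,\pi^*_\theta(\cdot|y_h)\big)=\tau\,\mathrm{KL}(P^\pi_\theta\|P^*_\theta).\tag{4}$$

The integrand defining $U$ lies in $[0,2]$, so

$$|U(\pi,z)-U(\pi,z')|\le2D(P^\pi_z,P^\pi_{z'}).\tag{5}$$

**Lemma B.4.** *Let $\rho=r(\pi^*_z,z')+r(\pi^*_{z'},z)$ and $g=g(z,z')$. Then $\rho\lesssim\min\{\sqrt g,\ \ell^2g/\tau+\tau/T\}$.*

*Proof.* Write $\pi=\pi^*_z$, $\pi'=\pi^*_{z'}$, $e=e_z$ and $e'=e_{z'}$. Then

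$$\rho=[U(\pi,z)-U(\pi,z')]+[U(\pi',z')-U(\pi',z)],\tag{6}$$

and (5) gives the first bound.

For the second, put $\psi_x(p)=pR(x)-\tau p\log p$. Equation (6) becomes

$$\rho=\sum_x\big(e(x)-e'(x)\big)\big(\psi_x(\pi(x))-\psi_x(\pi'(x))\big).$$

For $0\le p'<p\le1$,

$$|\psi_x(p)-\psi_x(p')|\le(p-p')\big(1+\tau+\tau\log(1/p)\big).$$

Also $\log(1/p)\le\log(T|\mathcal A|^H)+1/(pT|\mathcal A|^H)$. We have $\tau H\log|\mathcal A|\le1$, and the uniform policy shows that $\sum_xe(x)=\sum_xe'(x)=|\mathcal A|^H$. Consequently,

$$\rho\lesssim\ell\sum_x|e-e'|\,|\pi-\pi'|+\tau/T .$$

By Cauchy–Schwarz and (4), the square of the last sum is at most

$$\sum_x(\sqrt e-\sqrt{e'})^2(\sqrt\pi+\sqrt{\pi'})^2\cdot\sum_x(\sqrt\pi-\sqrt{\pi'})^2(\sqrt e+\sqrt{e'})^2\le2g\cdot\frac{2\rho}\tau .$$

Thus $\rho\lesssim\ell\sqrt{g\rho/\tau}+\tau/T$. Solving for $\rho$ proves the lemma. $\square$

By (4), $D^2(P^*_z,P^*_{z'})\le2g+2\rho/\tau$. This proves (c). $\square$

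### B.4 Proof of Theorem 3.3

**(a)** We first show that

$$r(\pi,\theta)\le3S_\theta(\pi,\pi^*_\theta).\tag{7}$$

Let $\sigma$ be the first step at which the running sum of the terms $\tau\,\mathrm{KL}$ in (4) exceeds 1. Both $\Pr(\sigma\le H)$ and the expected sum before $\sigma$ are at most $S_\theta(\pi,\pi^*_\theta)$. Given $y_\sigma$, the expected sum from $\sigma$ onward is a difference of two regularized values, so it is at most 2. This proves (7).

Take $J$ as in Lemma B.3, and let $z=z_t$ and $z'=z'_t$. On $\mathcal G_t$, equations (2) and (4) and Lemma B.2(i) give

$$S_\theta(\pi_z,\pi_{z'})\le2S_{z'}(\pi_z,\pi_{z'})+2u_t\le2r(\pi_z,z')+2u_t,$$

and $g(z,z')\le4u_t$. Lemmas B.3 and B.4, (7) and Cauchy–Schwarz bound the regret on $J$ by a constant times $\Lambda+\min\{\sqrt{|J|\Lambda},\ell^2\Lambda/\tau\}$. That regret is also at most $2|J|$. Hence

$$\sum_{t\in J}\mathbb E\,r(\pi_t,\theta)\lesssim\min\{\sqrt{|J|\Lambda},\ \ell^2\Lambda/\tau\}.\tag{8}$$

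Taking $J=\{1,\dots,T\}$ proves (a).

**(b)** In a complete window, copy $j$ plays $n_j\in[W_j^2/(2E),\,W_j^2/E]$ episodes. Call an episode *fresh* if there has been no switch since the playing copy's window began, and *stale* otherwise.

By (8), the fresh episodes of one window cost $\lesssim W_j\sqrt{\Lambda/E}$. Copy $j$ has at most $2T/W_j$ windows, and there are $k+1\lesssim\ell$ copies. All fresh episodes therefore cost $\lesssim\ell T\sqrt{\Lambda/E}$.

Now let $t$ be stale. Suppose its maximal stretch starts at $a$ and has opponent $\theta$. On $\mathcal G_t$, $\theta$ fits every subinterval of $[a,t)$. The live set thus uses a starting index at most $a$, so $z_t$ also fits all these subintervals. By (5) and Lemma B.2(i),

$$r(\pi_t,\theta)\le V_\theta-V_{z_t}+2\sqrt{v^a_t(\pi_t)}.\tag{9}$$

For each $s\in[a,t)$, we have $V_{z_t}\ge U(\pi_s,z_t)$, and $z_t$ fits $[a,s)$. Hence

$$V_\theta-V_{z_t}\le r(\pi_s,\theta)+2\sqrt{v^a_s(\pi_s)}.\tag{10}$$

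Put $m=t-a$. If $m\ge2\sqrt E$, choose the largest $W_j\le m/2$. Then $W_j\ge\min\{m/4,E\}$, and $[a,t)$ contains a complete window of copy $j$. Average (10) over that copy's $n_j$ episodes in this window. By (8) and Lemma B.2(ii),

$$\mathbb E\big[\mathbf 1_{\mathcal G_t}(V_\theta-V_{z_t})\big]\lesssim\sqrt{\Lambda/n_j}\lesssim\frac{\sqrt{\Lambda E}}{m+1}+\sqrt{\Lambda/E}.$$

If $m<2\sqrt E$, the final bound holds because $V_\theta-V_{z_t}\le2$.

Sum (9) over at most $L$ maximal stretches, applying Lemma B.2(ii) and Cauchy–Schwarz to its last term. The failure event costs at most $2/T$. The stale episodes therefore cost

$$\lesssim\ell L\sqrt{\Lambda E}+T\sqrt{\Lambda/E}+\sqrt{\Lambda LT}.$$

Since $T/(4L)<E\le T/L$, the total regret is $\lesssim\ell\sqrt{\Lambda LT}$.

**(c)** The assumption implies $r(\pi_z,z)\le\zeta$ and $|S_\theta(\pi,\pi_z)-S_\theta(\pi,\pi^*_z)|\le\zeta$ for all $\pi,\theta,z$. The calculation in (6) now gives

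$$r(\pi_z,z')+r(\pi_{z'},z)\le2\zeta+3\sqrt{\hat g(z,z')}.$$

Thus the square-root bound in (8) gains $O(\zeta|J|)$, inequality (9) gains $\zeta$, and (10) is unchanged. $\square$

### B.5 Proof of Corollary 3.4

Start with the uniform prior on $\mathcal F$ and update it with the likelihoods of the expert's actions. Let $p_i$ be the posterior after $i-1$ replays. Define a decoder by $\pi^i_z(x)=\sum_fp_i(f)f_z(x)$. This is a behavior policy because the agent has perfect recall.

Let $\varepsilon_i=\sup_zD^2(P^{\pi^i_z}_z,P^*_z)$. Choose a training opponent $z_i$ attaining at least half this supremum, and draw $x_i\sim P^*_{z_i}$. The likelihood ratios telescope:

$$\frac12\sum_i\mathbb E\varepsilon_i\le\sum_i\mathbb E\log\frac{\pi^*_{z_i}(x_i)}{\pi^i_{z_i}(x_i)}=\mathbb E\log\frac{\prod_i\pi^*_{z_i}(x_i)}{|\mathcal F|^{-1}\sum_f\prod_if_{z_i}(x_i)}\le\log|\mathcal F|.$$

Return $\pi^i$ for a uniformly random $i\le N$. Apply Theorem 3.1 and Jensen's inequality. $\square$

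### B.6 Proofs of the Lower Bounds

The first two proofs share a construction. The opponent has observations $0,\dots,n$ and binary actions. A *test* of $u\in\{0,1\}^n$ shows it the observations $1,\dots,n$ in turn. The test pays 1 if its actions spell $u$, and 0 otherwise. Outside tests, the opponent sees 0.

Let $p_z(u)$ be the probability that $z$ spells $u$, so that $\sum_up_z(u)=1$. Let $\theta_u$ spell $u$ deterministically and play 0 at observation 0. Unspecified agent observations are blank, and unspecified actions have no effect. The state only needs a step counter and a few flags.

**Proof of Theorem 4.1.** Game $G_u$ shows the agent the bits of $u$ during the first $n$ steps. The agent then either *stays*, receiving $1/2$, or *enters* a test of $u$.

Consider the decoder that, after seeing a string $u'$, enters with probability

$$\big(1+e^{-(p_z(u')-1/2)/\tau}\big)^{-1},$$

and is uniform elsewhere. It is a soft best response map for every $G_u$. Against $\theta_u$ in $G_u$, the expert earns at least $1-e^{-1/(2\tau)}\ge1-2^{-n}$.

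Draw $u$ uniformly and use $(G_u,\theta_u)$. Until the agent first enters, all opponent trajectories are zero. The conjectures chosen on this record are independent of $u$, so each has $p_{z_t}(u)\ge1/4$ with probability at most $4\cdot2^{-n}$. Any other conjecture enters with probability at most $e^{-1/(4\tau)}\le2^{-n/2}$.

The probability of ever entering is therefore at most $5T2^{-n/2}\le1/2$. For some $u$, the expected average payoff is at most $3/4$. $\square$

**Proof of Theorem 4.2.** In game $G'_u$, the agent either stays, receiving $1/2$, or types a string $a$ over $n$ steps. With probability $2^{-n}$, decided before typing, $a$ is tested as it is typed. Otherwise, the game tests $u$ afterwards if $a=u$, and pays $1/2$ if $a\ne u$.

Typing $a$ against $z$ earns $1/2+\gamma_a(p_z(a)-1/2)$, where $\gamma_u=1$ and all other $\gamma_a=2^{-n}$. A best response types the unique $a$ with $p_z(a)>1/2$ if there is one, and stays otherwise. This map does not depend on $u$.

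Draw $u$ uniformly and use $(G'_u,\theta_u)$, where the expert earns 1. Until the first test, the agent sees zero opponent trajectories and payoff $1/2$. The strings it types on this record are independent of $u$. A test thus occurs within $T$ episodes with probability at most $2T2^{-n}\le1/2$, and the claim follows. $\square$

**Proof of Theorem 4.3.** Group the opponent's actions into $\lfloor|\mathcal B|/2\rfloor$ pairs, writing an action as $(i,\text{bit})$. The opponent sees an independent uniform observation at each step. At step 2, the agent is shown the opponent's first observation $o$ and pair index $i$. It earns 1 for guessing the bit. There are $K\in[d/3,d/2]$ cells $(o,i)$.

Let $n=\lfloor T/L\rfloor$ and $\Delta=\frac18\sqrt{K/n}$. For $s\in\{\pm1\}^K$, let the opponent choose $i$ uniformly and set the bit to 1 with probability $1/2+s_{o,i}\Delta$. Flipping one sign changes the law of $n$ episodes by at most $32n\Delta^2/K=1/2$ in KL. By Pinsker's inequality, the change in total variation is at most $1/2$.

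Guessing 1 with probability $q$ in a cell with sign $\pm$ incurs the nonnegative regret

$$\tau\log\big(2\cosh(\Delta/\tau)\big)\mp\Delta(2q-1)-\tau\,\mathrm{Ent}(q).$$

The sum over the two signs is at least $2\tau\log\cosh(\Delta/\tau)\gtrsim\min\{\Delta,\Delta^2/\tau\}$. Averaging over cells and uniform $s$, the $n$ episodes cost $\gtrsim\min\{\sqrt{dn},d/\tau\}$. Draw an independent $s$ for each of $L$ successive stretches, extending the last one to episode $T$. Some fixed sequence attains at least the average regret. $\square$

**Proof of Theorem 4.4.** Given any past, the laws of the next play under $z$ and $z'$ have Hellinger affinity at least $1-g/2$. The two laws of the whole interaction therefore satisfy $D^2\le Tg\le1/4$, so $\mathrm{TV}\le1/2$.

Each permitted response has error at least $(D(P^*_z,P^*_{z'})-\sqrt g)_+^2$ against the other opponent, by the triangle inequality. Hence $\mathrm{Err}_T(z)+\mathrm{Err}_T(z')$ is at least half this quantity. $\square$

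## C Limitations and Future Work

1. The guarantees are statistical. A direct implementation enumerates $Z$, which is exponential in $d$ for the full opponent family. We report no experiments.

2. The decoder must be accurate throughout $\Theta$. The data collector in Corollary 3.4 must locate the decoder's largest errors, so that result does not cover arbitrary logs. At small temperatures, Theorem 3.3 also needs accurate log-probabilities.

3. Opponents are tabular and are observed in hindsight. Their switches are fixed in advance, and a bound on the number of switches is known. Opponents that model the agent in return remain open.
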